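# A short proof of the minimax rates for locally private optimal welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent manuscript [S] determines how precisely first-best welfare can be reported from a locally private randomized trial. Its model has $d\ge2$ equally likely strata, fair assignment, consistent binary outcomes with arm means in $[1/4,3/4]$, and $n\ge2$ independent, identically distributed participants. Each participant sends one message under pure $\varepsilon$-local privacy, with $0<\varepsilon\le1$. We give a short, self-contained proof of its main theorem. The theorem covers minimax squared error and the expected length of connected $0.90$-honest intervals, under both noninteractive and sequentially interactive collection.

One equation, $(1+\kappa d^2/(n\varepsilon^2))^\kappa=ed$, calibrates every resource regime. The upper bound uses a single polynomial and no pilot sample. The converse simulates a private transcript from independent coins and reads two priors off Lagrange's interpolation formula. Markov's inequality separates these priors in every dimension. The proof does not use the Bernstein limit on which the original statement is conditional, and it needs neither approximation duality nor transcript densities. A separate calculation verifies the theorem's assertion about the particular procedure of [S].

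## 1 Introduction

The best welfare attainable in a stratified trial is the average, over strata, of the larger arm mean. This target has a kink wherever the two arms tie. When participants privatize their own records, the kink determines how the attainable precision deteriorates with the number of strata.

Theorem 1 of [S] quantifies this effect for binary trials with uniform strata, fair assignment, and interior arm means, when independent participants each send one purely private message. For $n,d\ge2$ and $0<\varepsilon\le1$, put $t=n\varepsilon^2$, $L=\log(ed)$, and

$$
\rho(t,d)=\begin{cases}\dfrac{d^2}{tL},&t\ge d^2L,\\[2ex]
\min\Big\{1,\Big[\dfrac{\log(e+d^2L/t)}{L}\Big]^2\Big\},&0<t<d^2L.\end{cases}\tag{1}
$$

Minimax squared error has order $\rho$, and honest length has order $\sqrt\rho$, with or without sequential interaction. This paper proves that theorem in full. Three observations shorten the argument.

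First, one polynomial serves all regimes. The procedure of [S] has four branches and keeps its degree below $L$, so it needs a pilot sample when resources are large. We let the degree grow to order $1/\sqrt\rho$ and control variance through derivatives at the true contrast. The binomial theorem then bounds the variance at every noise level.

Second, when one contrast varies, a sequential private transcript is a randomized function of $n$ independent, slightly biased coins. Cauchy–Schwarz therefore bounds all derivatives of its event probabilities. This replaces the measurable densities and martingale scores of [S].

Third, the priors can be made lopsided. Under one prior, every absolute contrast is at least a certain threshold. Under the other, the mean absolute contrast is at most a tenth of that threshold. Both priors come from an explicit interpolation formula. This removes the Bernstein limit, the Hahn–Banach construction, the concentration argument with its dimension cutoff, and the two-point bound needed below that cutoff.

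Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the procedure and the theorem, and Section 5 comments on scope. Appendices A and B prove the upper and lower bounds. Appendix C derives all parts of the theorem.

## 2 Related work

**The welfare theorem.** The model, the rate (1), and Theorem 1 are due to [S], whose proof is the only one we know. We keep its welfare decomposition, symmetric submodel, sign-vector messages, and distinct-participant moments. We also follow it in changing the prior one coordinate at a time and in using connectedness to bound interval length. Lemma 3(ii) is its column-dependence bound, reproved by the same orthogonal expansion. Lemma 4 is a version of its derivative bound, with a different proof. No result of [S] is assumed.

**Nonsmooth estimation.** Combining approximation of $|x|$ with moment matching goes back to Lepski, Nemirovski and Spokoiny [1999] and Cai and Low [2011]. The closest precedent for our estimator is Zhou, Li and Zhang [2021]. They smooth $|x|$ with a band-limited kernel and analyze a nonprivate estimator through a degenerate U-statistic expansion at the true mean. For polynomials, that expansion is the decomposition of Hoeffding [1948]. Here it is combined with a Taylor truncation and a calibration valid at all private noise levels.

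**Moment-matched priors.** Lagrange weights are an established source of such priors; see Wu and Yang [2016] and Adibi and Krysta [2026]. Pairs in which one prior has a small absolute mean occur in tolerant testing, where Canonne, Jain, Kamath and Li [2022] obtain them by duality. Our particular nodes give this property directly.

**Privacy and sequential interaction.** Issartel [2026] proves general locally private lower bounds for additive functionals on paired families, with an extension to sequential protocols. Theorem 1 there uses approximation duality, requires a degree at least logarithmic in the number of pairs, and subtracts a prior-variance term. Our converse also covers smaller degrees and needs no variance term. The coin simulation adapts the reduction to randomized response used for composition by Kairouz, Oh and Viswanath [2015].

## 3 Trial model, local privacy, and welfare

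Throughout, $n,d\ge2$, $0<\varepsilon\le1$, $t=n\varepsilon^2$, $L=\log(ed)$, and $\rho=\rho(t,d)$. For positive sequences, $\asymp$ means eventual comparability within positive constants.

### 3.1 Population and welfare

**Definition 1** (Causal class). A law $P$ of $(X,A,Y,Y^0,Y^1)$ on $[d]\times\{0,1\}^4$ belongs to $\mathcal V_d$ when:

- (Strata.) $X$ is uniform on $[d]=\{1,\dots,d\}$.
- (Assignment.) $A$ is a fair bit independent of $(X,Y^0,Y^1)$.
- (Consistency.) $Y=Y^A$ almost surely.
- (Means.) $\mu_{aj}=\mathbb E[Y^a\mid X=j]\in[1/4,3/4]$ for all $a,j$.

The target is $V(P)=d^{-1}\sum_j\max\{\mu_{0j},\mu_{1j}\}\in[1/4,3/4]$. Write

$$
\theta_j=\mu_{1j}-\mu_{0j}\in[-\tfrac12,\tfrac12],\qquad F(\theta)=\frac1d\sum_j|\theta_j|,\qquad B=\mathbb EY,\qquad S=(2A-1)(2Y-1).
$$

Given $X=j$ and $A=a$, the outcome is Bernoulli$(\mu_{aj})$. Since $\max\{u,v\}=(u+v+|u-v|)/2$, it follows that

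$$
\mathbb E[S\mid X=j]=\theta_j,\qquad V(P)=B+\tfrac12F(\theta).\tag{2}
$$

For $\theta\in[-1/2,1/2]^d$, let $G_\theta\in\mathcal V_d$ have conditionally independent potential outcomes with means $\mu_{aj}=(1+(2a-1)\theta_j)/2$. Its observed record $O=(X,A,Y)$ and its welfare satisfy

$$
G_\theta\{O=(j,a,y)\}=\frac{1+(2a-1)(2y-1)\theta_j}{4d},\qquad V(G_\theta)=\frac{1+F(\theta)}2.\tag{3}
$$

### 3.2 Protocols and criteria

**Definition 2** (Protocol classes). The records $O_1,\dots,O_n$ are independent copies of $O$. A public seed $R$ and a uniform analyst randomizer $U$ are independent of each other and of the records. Participant $i$ releases one message

$$
Z_i\sim Q_i(\cdot\mid O_i,Z_1,\dots,Z_{i-1},R).
$$

Seed and message spaces are standard Borel. The class SI consists of the protocols satisfying

$$
Q_i(E\mid o,\eta,r)\le e^\varepsilon Q_i(E\mid o',\eta,r)
$$

for all $i$, records $o,o'$, histories $\eta$, seeds $r$, and message events $E$. The subclass NI requires that no kernel depend on $\eta$.

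**Definition 3** (Minimax criteria). For $\mathcal C\in\{\mathrm{NI},\mathrm{SI}\}$, let

$$
\mathfrak R_{\mathcal C}=\inf_{Q\in\mathcal C}\inf_T\sup_{P\in\mathcal V_d}\mathbb E(T-V(P))^2,\qquad
\mathfrak H_{\mathcal C}=\inf_{Q\in\mathcal C}\inf_{I\text{ honest}}\sup_{P\in\mathcal V_d}\mathbb E\operatorname{length}(I).
$$

Here $T$ and the endpoints of the closed interval $I=[I_-,I_+]\subseteq[1/4,3/4]$ are Borel functions of $(Z,R,U)$. An interval is *honest* if it covers $V(P)$ with probability at least $0.90$ for every $P\in\mathcal V_d$.

*Clipping* means projection onto $[1/4,3/4]$, which never increases the error. If a clipped estimator $T$ has worst-law risk at most $v>0$, Markov's inequality shows that

$$
I(T,v)=\big[T-\sqrt{10v},\,T+\sqrt{10v}\big]\cap[1/4,3/4]\quad\text{is honest, with length at most }\sqrt{40v}.\tag{4}
$$

In particular, $\mathfrak H_{\mathcal C}^2\le40\,\mathfrak R_{\mathcal C}$.

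### 3.3 The effective degree

**Definition 4** (Effective degree). Put $s=d^2/t$. Let $\kappa>0$ be the unique solution of

$$
(1+s\kappa)^\kappa=ed,\qquad\text{equivalently}\qquad\kappa\log(1+s\kappa)=L.\tag{5}
$$

The next lemma, proved in Appendix C.1, allows both bounds to be carried out in terms of $\kappa$.

**Lemma 1** (Effective degree and rate). *For every $t>0$ and $d\ge2$:*

1. *$s\kappa^2\ge L$. If $\kappa\ge1$, then also $s\kappa^2\le ed$, that is, $t\ge d\kappa^2/e$.*
2. *$\min\{1,1/\kappa\}\le\sqrt\rho\le\min\{1,2/\kappa\}$.*
3. *$\min\{t,d/e\}\le t\rho\le\min\{t,4d^2\}$.*

## 4 Minimax precision and a single-polynomial procedure

### 4.1 Messages and the procedure

Put $\delta=(e^\varepsilon-1)/(e^\varepsilon+1)\ge\varepsilon/4$ and $b=d/\delta$. We use two kinds of message:

- A *baseline message* is a random sign with conditional mean $\delta(2Y-1)$.
- A *vector message* equals $z\in\{-1,1\}^d$ with conditional probability $2^{-d}(1+\delta Sz_X)$.

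Both are private, since their likelihood ratios are at most $(1+\delta)/(1-\delta)=e^\varepsilon$.

If $m_0$ baseline messages have average $\bar Z$, then $\widehat B=1/2+\bar Z/(2\delta)$ satisfies

$$
\mathbb E\widehat B=B,\qquad\operatorname{Var}\widehat B\le4/(m_0\varepsilon^2).\tag{6}
$$

For a block of $m$ vector messages, put $W_{ij}=bZ_{ij}$ and $\sigma^2=b^2/m$. Given a record, the coordinates of its message are independent. Coordinate $X$ has mean $\delta S$, and the others are fair. By (2), the independent rows of $W$ therefore satisfy

$$
\mathbb EW_{ij}=\theta_j,\qquad W_{ij}^2=b^2,\qquad\mathbb EW_{ij}W_{il}=0\quad(j\ne l).\tag{7}
$$

For $w\in\mathbb R^m$, let $\mathcal U_k(w)=\binom mk^{-1}\sum_{|J|=k}\prod_{i\in J}w_i$, where $J\subseteq[m]$. For a polynomial $q(x)=\sum_kq_kx^k$ of degree at most $m$, define

$$
\widehat q_j=\sum_kq_k\,\mathcal U_k(W_{1j},\dots,W_{mj}).
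$$

**Algorithm 1** (Single-polynomial welfare procedure).

1. Collect vector messages from $m=\lfloor n/2\rfloor$ participants and baseline messages from the rest.
2. Set $K=\lfloor\kappa/800\rfloor$ and, with an empty sum equal to zero,
$$
p(x)=\frac2\pi\sum_{v=1}^K\frac{(-1)^{v+1}K^{2v-1}}{(2v-1)\,(2v)!}\,x^{2v}.\tag{8}
$$
3. Put $\widehat F=d^{-1}\sum_j\widehat p_j$. Report the clipped value $\widehat V$ of $\widehat B+\widehat F/2$ and the interval $I(\widehat V,10^8\rho)$.

Appendix A.3 checks that the degree of $p$ is at most $m$.

### 4.2 Precision in all resource regimes

**Theorem 1** (Private welfare rates; Theorem 1 of [S]). *Let $c=10^{-10}$ and $C_0=10^{16}$. Under Definitions 1–3, the following hold for all $n,d\ge2$, $0<\varepsilon\le1$, and $\mathcal C\in\{\mathrm{NI},\mathrm{SI}\}$.*

*(a) (Rates.)*
$$
c\rho\le\mathfrak R_{\mathcal C}\le C_0\rho,\qquad c\sqrt\rho\le\mathfrak H_{\mathcal C}\le C_0\sqrt\rho.
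$$

*(b) (Attainment.) Algorithm 1 is noninteractive, and its decisions use only the transcript. At every $P\in\mathcal V_d$, it has squared error at most $C_0\rho$, coverage at least $0.90$, and expected length at most $C_0\sqrt\rho$. The procedure of [S], restated in Appendix C.3, has the same guarantees.*

*(c) (Comparisons.)*
$$
\frac{c^2}{C_0}\mathfrak R_{\mathcal C}\le\mathfrak H_{\mathcal C}^2\le\frac{C_0^2}c\mathfrak R_{\mathcal C},\qquad
1\le\frac{\mathfrak R_{\rm NI}}{\mathfrak R_{\rm SI}}\le\frac{C_0}c,\qquad
1\le\frac{\mathfrak H_{\rm NI}}{\mathfrak H_{\rm SI}}\le\frac{C_0}c.
$$

*(d) (Saturation.) For $0<t<d^2L$, we have $\rho=1$ if and only if $t\le d^2L/(ed-e)$.*

*(e) (Consistency.) Along any sequence of admissible triples $(n,d,\varepsilon)$, each of $\rho\to0$, $\mathfrak R_{\mathcal C}\to0$, and $\mathfrak H_{\mathcal C}\to0$ is equivalent to*
$$
t\to\infty\quad\text{and}\quad\log(1+d^2/t)/L\to0.
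$$

*(f) (Parametric order.) Along any such sequence, each of $\rho\asymp t^{-1}$, $\mathfrak R_{\mathcal C}\asymp t^{-1}$, and $\mathfrak H_{\mathcal C}\asymp t^{-1/2}$ holds if and only if, eventually, $t$ is bounded away from zero and $\min\{t,d\}$ is bounded. When $t\to\infty$, this means that $d$ is eventually bounded.*

*(g) (Quadratic resources.) Fix $0<a_1\le a_2<\infty$. For all sufficiently large $d$ and all $t$ with $a_1\le t/d^2\le a_2$,*
$$
\tfrac14(\log L/L)^2\le\rho\le4(\log L/L)^2.
$$
*In this range, $\mathfrak R_{\mathcal C}\asymp(\log L/L)^2$ and $\mathfrak H_{\mathcal C}\asymp\log L/L$ as $d\to\infty$.*

The value $10^{16}$ accommodates the interval radius built into the procedure of [S]. All other assertions hold with $C_0=10^8$.

### 4.3 The two bounds

Because of (4), the rates require only an upper bound on risk and a lower bound on length. Both propositions are stated under the conditions of Theorem 1.

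**Proposition 1** (Risk of the single polynomial). *Algorithm 1 satisfies $\mathbb E(\widehat V-V(P))^2\le10^8\rho$ for every $P\in\mathcal V_d$.*

**Proposition 2** (Sequential length converse). *$\mathfrak H_{\rm SI}\ge10^{-4}\sqrt\rho$.*

## 5 Interpretation and limitations

Equation (5) expresses the balance behind the rate. Estimating a suitable polynomial of degree $D$ inflates the coordinate variance by a factor of the form $(1+\mathrm{const}\cdot sD)^D$. Averaging over strata absorbs a factor of order $d$. Thus $\kappa$ is the largest affordable degree up to constants, and $\min\{1,1/\kappa\}$ is the resulting error. The two cases of (1) come from the two behaviors of $\log(1+x)$.

The constants are not optimized and are too conservative for applied reporting. The proof uses known uniform strata, fair assignment, $\varepsilon\le1$, and one message per participant. We make no claim outside that setting, and we do not treat the additional total-variation theorems of [S].

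# Appendices

## A Approximation and private variance bounds

### A.1 A polynomial with controlled derivatives

We cut off the Fourier integral of $|x|$ and take a Taylor polynomial of the result.

**Lemma 2** (Approximation with derivative bounds). *Let $K\ge1$ be an integer and $D=2K$. For $|x|\le1/2$, the polynomial (8) satisfies*
$$
\big|p(x)-|x|\big|\le4/D,\qquad|p^{(k)}(x)|\le3D^{k-1}\quad(1\le k\le D).
$$

*Proof.* Define
$$
f(x)=\frac2\pi\int_0^K\frac{1-\cos ux}{u^2}\,du.
$$
The same expression with upper limit $\infty$ equals $|x|$. Hence $\big|f(x)-|x|\big|\le4/(\pi K)\le3/D$.

Differentiating under the integral gives $|f^{(k)}|\le K^{k-1}$ for $k\ge2$. Also
$$
|f'(x)|=\frac2\pi\Big|\int_0^{Kx}\frac{\sin v}v\,dv\Big|\le2,
$$
because the arches of $\sin v/v$ alternate in sign and shrink, and the first has area at most $\pi$.

Expanding the cosine shows that $p$ is the degree-$D$ Taylor polynomial of $f$ at zero. Fix $0\le k\le D$ and put $l=D+1-k$. Taylor's theorem for $f^{(k)}$ and the bound $K^l/l!\le e^K$ give
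$$
|f^{(k)}(x)-p^{(k)}(x)|\le\frac{K^D2^{-l}}{l!}\le K^{k-1}2^{-l}e^K=D^{k-1}(e/4)^K\le D^{k-1}.
$$
Both assertions follow from the triangle inequality. ∎

### A.2 Variance within and across columns

One orthogonal expansion gives both the variance of a polynomial estimate and the effect of averaging over strata.

**Lemma 3** (Private variance bounds). *Consider a block of $m\ge1$ vector messages under $P\in\mathcal V_d$.*

*(i) If $\deg q\le m$, then $\mathbb E\widehat q_j=q(\theta_j)$ and*
$$
\operatorname{Var}\widehat q_j\le\sum_{k=1}^m\Big(\frac{q^{(k)}(\theta_j)}{k!}\Big)^2\frac{b^{2k}}{\binom mk}.
$$

*(ii) If each $T_j$ is a function of column $j$ of $W$, then*
$$
\operatorname{Var}\Big(\frac1d\sum_jT_j\Big)\le\frac2d\max_j\operatorname{Var}T_j.
$$

*Proof.* For $J\subseteq[m]$, let $\psi_{Jj}=\prod_{i\in J}(W_{ij}-\theta_j)$. By (7) and independence of the rows,
$$
\mathbb E\psi_{Jj}\psi_{J'l}=\begin{cases}0,&J\ne J',\\(b^2-\theta_j^2)^{|J|},&J=J',\ j=l,\\(-\theta_j\theta_l)^{|J|},&J=J',\ j\ne l.\end{cases}\tag{9}
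$$

(i) A symmetric function on $\mathbb R^m$ that is affine in each variable is a linear combination of $\mathcal U_0,\dots,\mathcal U_m$. Since $\mathcal U_k(x,\dots,x)=x^k$, such a function is determined by its values on the diagonal. Consequently,
$$
\sum_kq_k\,\mathcal U_k(w)=\sum_k\frac{q^{(k)}(\theta_j)}{k!}\,\mathcal U_k(w_1-\theta_j,\dots,w_m-\theta_j),
$$
as both sides equal $q(x)$ at $w=(x,\dots,x)$. Evaluate at column $j$ and apply (9).

(ii) Every function on $\{-b,b\}^m$ agrees with a polynomial that is affine in each variable. So we can write $T_j=\sum_Jc_{Jj}\psi_{Jj}$. Put $v=\max_j\operatorname{Var}T_j$. Since $b^2-\theta_j^2\ge d^2-1/4\ge d$, identity (9) gives $\sum_{J\ne\emptyset}c_{Jj}^2\le v/d$. For $j\ne l$, (9) and Cauchy–Schwarz then give
$$
|\operatorname{Cov}(T_j,T_l)|\le\sum_{J\ne\emptyset}|c_{Jj}c_{Jl}|\le v/d.
$$
Thus $\operatorname{Var}\sum_jT_j\le dv+d^2(v/d)=2dv$. ∎

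### A.3 Calibration

*Proof of Proposition 1.* If $\kappa<800$, then $p=0$, the loss is at most $1/4$, and $\rho\ge800^{-2}$ by Lemma 1. The claim follows.

Suppose $\kappa\ge800$. Then $D=2K$ lies in $[\kappa/800,\kappa/400]$. Lemma 1 gives $n\ge t\ge\kappa^2/2$, so $D\le n/3\le m$. Moreover, $\sigma^2\le48s$, and hence $e^2\sigma^2D\le s\kappa$.

Insert Lemma 2 into Lemma 3(i). Using $k!\ge(k/e)^k$, $\binom mk\ge(m/k)^k$, and $(D/k)^k\le\binom Dk$, we obtain
$$
\operatorname{Var}\widehat p_j\le\frac9{D^2}\sum_{k=1}^D\Big(\frac Dk\Big)^k(e^2\sigma^2D)^k
\le\frac9{D^2}(1+s\kappa)^D\le\frac{9ed}{D^2}.
$$
The last step is (5).

The bias of $\widehat F$ is at most $4/D$ in absolute value, so Lemma 3(ii) gives
$$
\mathbb E(\widehat F-F)^2\le(16+18e)/D^2\le65/D^2.
$$
By (6), $\operatorname{Var}\widehat B\le8/t\le16/\kappa^2$. Decomposition (2), clipping, and Lemma 1 now yield
$$
\mathbb E(\widehat V-V)^2\le2\operatorname{Var}\widehat B+\tfrac12\mathbb E(\widehat F-F)^2\le\frac{32+33\cdot800^2}{\kappa^2}\le10^8\rho.\qquad∎
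$$

## B Sequential derivative bounds and the length converse

### B.1 Simulation by independent coins

Privacy makes the effect of one contrast small relative to the message law itself. This lets us represent the effect as the bias of a coin.

**Lemma 4** (Derivatives of transcript probabilities). *Fix a protocol in SI, an event $E$ determined by $(Z,R,U)$, and a coordinate $j$. On $[-1/2,1/2]^d$, the function $g(\theta)=\Pr_{G_\theta}(E)$ is a polynomial in $\theta_j$, and*
$$
\frac{|\partial_j^kg(\theta)|}{k!}\le\Big(\frac e{sk}\Big)^{k/2}\qquad(k\ge1).
$$

*Proof.* Fix $\theta$ and put $\beta=\varepsilon/d$. We suppress the history and the seed in all kernels. Record $i$ is independent of the earlier messages and of $(R,U)$. So the conditional law of $Z_i$ given these is
$$
\bar Q_i=\sum_oG_\theta\{O=o\}\,Q_i(\cdot\mid o).
$$
By (3), adding $u$ to $\theta_j$ changes this kernel to $\bar Q_i+u\Gamma_i$, where
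$$
\Gamma_i=\frac1{4d}\sum_{a,y\in\{0,1\}}(2a-1)(2y-1)\,Q_i(\cdot\mid(j,a,y)).
$$

For a message event $E'$, privacy implies that any two values of $Q_i(E'\mid o)$ differ by at most
$$
(e^\varepsilon-1)\min_oQ_i(E'\mid o)\le2\varepsilon\bar Q_i(E').
$$
The sum defining $\Gamma_i$ consists of two such differences. Thus $|\Gamma_i(E')|\le\beta\bar Q_i(E')$, and $\Gamma_i$ has total mass zero. It follows that $Q_i^\pm=\bar Q_i\pm\Gamma_i/\beta$ are Markov kernels, and
$$
\bar Q_i+u\Gamma_i=\frac{1+\beta u}2\,Q_i^++\frac{1-\beta u}2\,Q_i^-.
$$

For $\xi\in\{-1,1\}^n$, let $\varphi(\xi)\in[0,1]$ be the probability of $E$ when the messages are generated successively by $Q_1^{\xi_1},\dots,Q_n^{\xi_n}$. The mixing weights above depend on neither the history nor the seed. Therefore, with $\xi$ uniform and $\theta+u\mathbf e_j$ in the cube,
$$
g(\theta+u\mathbf e_j)=\mathbb E_\xi\Big[\varphi(\xi)\prod_{i=1}^n(1+\beta u\xi_i)\Big].
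$$
The coefficient of $u^k$ is $\beta^k\,\mathbb E_\xi\big[\varphi(\xi)\sum_{|J|=k}\prod_{i\in J}\xi_i\big]$. The products $\prod_{i\in J}\xi_i$ are orthonormal. By Cauchy–Schwarz, the coefficient has absolute value at most
$$
\beta^k\binom nk^{1/2}\le\Big(\frac{en\beta^2}k\Big)^{k/2}=\Big(\frac e{sk}\Big)^{k/2}.\qquad∎
$$

### B.2 Two priors from interpolation

We interpolate at zero from odd multiples of $h$ and from one extra pair of nodes close to zero. The extra pair takes nearly all the weight.

**Lemma 5** (Lopsided priors). *For every integer $N\ge1$ and every $h>0$, there are finitely supported probability laws $\nu_0,\nu_1$ on $[-2Nh,2Nh]$ such that*
$$
\int|u|\,d\nu_0\le\frac h{200},\qquad\nu_1\Big\{|u|\ge\frac h{20}\Big\}=1,\tag{10}
$$
*and, for every polynomial $g$,*
$$
\Big|\int g\,d\nu_1-\int g\,d\nu_0\Big|\le(2Nh)^{2N}\max_{|u|\le2Nh}\frac{|g^{(2N)}(u)|}{(2N)!}.\tag{11}
$$

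*Proof.* By scaling, take $h=1$. Let $x_0=1/20$ and $x_i=2i-1$ for $i\ge1$. Define
$$
\lambda_i=\prod_{\substack{0\le l<N\\l\ne i}}\frac1{1-x_i^2/x_l^2},\qquad
\omega=\sum_{i=0}^{N-1}\frac{\lambda_i}2\,(\delta_{x_i}+\delta_{-x_i}),
$$
where $\delta_x$ is the point mass at $x$. By Lagrange's formula, $\int g\,d\omega$ is the value at zero of the polynomial interpolating $g$ at the $2N$ nodes $\pm x_0,\dots,\pm x_{N-1}$. In particular, $\omega$ has total mass one. The interpolation remainder is
$$
\Big|\int g\,d\omega-g(0)\Big|=\frac{|g^{(2N)}(\zeta)|}{(2N)!}\prod_{i<N}x_i^2\quad\text{for some }|\zeta|\le2N.
$$

Let $\omega^+$ and $\omega^-$ be the positive and negative parts of $\omega$. Put $M=\omega^+(\mathbb R)=1+\omega^-(\mathbb R)\ge1$ and
$$
\nu_1=\omega^+/M,\qquad\nu_0=(\delta_0+\omega^-)/M.
$$
Then $\nu_1-\nu_0=(\omega-\delta_0)/M$, which proves (11). The law $\nu_1$ is supported on the nodes, which proves the second part of (10).

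It remains to bound the absolute mean of $\nu_0$. Differentiating Euler's product $\cos(\pi x/2)=\prod_{l\ge1}(1-x^2/x_l^2)$ at $x_i$, for $i\ge1$, gives
$$
\prod_{l\ge1,\ l\ne i}|1-x_i^2/x_l^2|=\pi x_i/4.
$$
For $1\le i<N$, the factors with $l\ge N$ are less than one, so dropping them increases the product. Hence
$$
|\lambda_i|\le\frac{x_0^2}{x_i^2-x_0^2}\cdot\frac4{\pi x_i}\le\frac4{399\pi x_i^3}.
$$
Since $\lambda_0>0$, the nodes $\pm x_0$ carry no mass under $\nu_0$. Therefore
$$
\int|u|\,d\nu_0\le\sum_{i=1}^{N-1}|\lambda_i|x_i\le\frac4{399\pi}\cdot\frac{\pi^2}8<\frac1{200}.\qquad∎
$$

### B.3 From the priors to interval length

*Proof of Proposition 2.* Fix a protocol in SI and an honest interval $I$. Apply Lemma 5 with
$$
N=\lceil\min\{\kappa,L\}\rceil,\qquad h=\frac1{20(1+\kappa)}.
$$
Since $Nh\le1/20$, both priors are supported in $[-1/2,1/2]$. For $\ell\in\{0,1\}$, let $\mathbb M_\ell$ be the law of $(Z,R,U)$ when $\theta\sim\nu_\ell^{\otimes d}$ and the population is $G_\theta$.

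1. *The mixtures are close.* Change the prior from $\nu_0$ to $\nu_1$ one coordinate at a time, conditioning at each step on the other coordinates. By (11) and Lemma 4 with $k=2N$, every event $E$ satisfies
$$
|\mathbb M_1(E)-\mathbb M_0(E)|\le d\,(2Nh)^{2N}\Big(\frac e{2sN}\Big)^N=d\gamma^N,\qquad\gamma=\frac{2eNh^2}s.
$$

   If $\kappa\ge L$, then $L\le N\le2L\le2s\kappa^2$. Hence $\gamma\le e/100<e^{-3}$ and $\gamma^N\le e^{-3L}$.

   If $\kappa<L$, then $s\kappa=e^{L/\kappa}-1\ge e^{L/\kappa}/2$. Together with $Nh^2\le1/(400\kappa)$, this gives $\gamma\le e^{-3-L/\kappa}$. Since $N\ge\max\{1,\kappa\}$, we get $\gamma^N\le e^{-3-L}$.

   As $d=e^{L-1}$ and $L\ge1$, both cases give $d\gamma^N\le e^{-3}<0.1$.

2. *The welfare values are separated.* Put $\Delta=h/80$. By (3) and (10), under $\nu_1^{\otimes d}$ we always have $V\ge1/2+2\Delta$. Under $\nu_0^{\otimes d}$, the nonnegative variable $V-1/2$ has mean at most $\Delta/5$. By Markov's inequality, $V\le1/2+\Delta$ with probability at least $0.8$.

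3. *The interval spans the gap.* Honesty and steps 1 and 2 give
$$
\mathbb M_0\{I_-\le\tfrac12+\Delta\}\ge0.9-0.2,\qquad\mathbb M_0\{I_+\ge\tfrac12+2\Delta\}\ge0.9-0.1.
$$
So $\operatorname{length}(I)\ge\Delta$ with $\mathbb M_0$-probability at least $1/2$. The worst-law expected length is therefore at least $\Delta/2=1/(3200(1+\kappa))$.

Finally, Lemma 1 gives $\sqrt\rho\le\min\{1,2/\kappa\}\le3/(1+\kappa)$. The length is thus at least $\sqrt\rho/9600$. ∎

## C Proof of the main result

### C.1 Evaluating the effective degree

*Proof of Lemma 1.*

1. The inequality $\log(1+x)\le x$ gives $L\le s\kappa^2$. For $\kappa\ge1$, Bernoulli's inequality gives $1+s\kappa^2\le(1+s\kappa)^\kappa=ed$.

2. Put $x=s\kappa$ and $z=sL$. Then (5) reads $z=x\log(1+x)$.

   If $z\le1$, then $x\le2$ and $\rho=s/L\le1$. Moreover, $\kappa^2\rho=x/\log(1+x)\in[1,2]$.

   If $z>1$, then $x>1$ and $1+x\le e+z\le(1+x)^2$. The left inequality is clear for $x\le e-1$, and otherwise follows from $z\ge x$. The right one follows from $z\le x^2$. Hence
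$$
\kappa\,\frac{\log(e+z)}L=\frac{\log(e+z)}{\log(1+x)}\in[1,2].
$$
   In both cases, the claim follows from (1).

3. By part 1, $t/\kappa^2=d^2/(s\kappa^2)$ is at most $d^2$, and it is at least $d/e$ when $\kappa\ge1$. Square part 2 and multiply by $t$. ∎

### C.2 Rates and resource conclusions

*Proof of Theorem 1.*

(a)–(c) Proposition 1 and (4) give the three guarantees for Algorithm 1. Since NI is contained in SI, Propositions 1 and 2 and (4) give
$$
10^{-8}\rho\le\mathfrak H_{\rm SI}^2\le\mathfrak H_{\mathcal C}^2\le40\,\mathfrak R_{\mathcal C}\le40\,\mathfrak R_{\rm NI}\le4\cdot10^9\rho.
$$
This proves (a). Part (c) follows from (a) and the same inclusion. The last sentence of (b) is proved in Appendix C.3.

(d) In this range, $\rho=1$ exactly when $e+d^2L/t\ge ed$.

(e) By (a) and Lemma 1, each of the three limits is equivalent to $\kappa\to\infty$. If $\kappa\to\infty$, then eventually $t\ge d\kappa^2/e$ and $\log(1+s)/L\le1/\kappa$, which gives both conditions. Conversely, put $M=\max\{1,\kappa\}$. By (5) and Bernoulli's inequality,
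$$
L\le M\log(1+sM)\le M^2\log(1+s).
$$
So $\log(1+s)/L\to0$ forces $\kappa\to\infty$.

(f) By (a), each of the three relations is equivalent to $t\rho\asymp1$. By part 3 of Lemma 1, $t\rho$ is bounded away from zero exactly when $t$ is, and it is bounded above exactly when $\min\{t,d\}$ is.

(g) Here $s\in[1/a_2,1/a_1]$. For all large $d$, uniformly in such $s$, we have $sL>1$ and
$$
\tfrac12\log L\le\log(e+sL)\le2\log L\le L.
$$
Substitute into (1) and apply (a). ∎

### C.3 The four-branch procedure of [S]

This subsection proves the last sentence of Theorem 1(b). Nothing else depends on it.

**The procedure.** For $n=2$, Algorithm 1 of [S] uses constant messages and sets $\widehat V=1/2$. Otherwise it collects a pilot block and an evaluation block of $m=\lfloor n/3\rfloor$ vector messages each, together with $n-2m$ baseline messages. Let $M_j$ and $\overline W_j$ be the pilot and evaluation column means. Put $\sigma^2=b^2/m$ and $H=\log(e+\sigma^2L)$.

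With $\mathcal T_v$ the Chebyshev polynomials, $D\ge2$ even, and $\alpha>0$, define
$$
\chi_D=\frac2\pi+\frac4\pi\sum_{v=1}^{D/2}\frac{(-1)^{v+1}\mathcal T_{2v}}{4v^2-1},\qquad q(x)=\alpha\chi_D(x/\alpha).
$$
The estimates $\widehat q_j$ use the evaluation block. Set $\widehat F=d^{-1}\sum_jT_j$, using the first applicable branch:

1. If $L<4096$, take $T_j=|\overline W_j|$.
2. If $t\ge d^2L$, take $D=2\lfloor L/2048\rfloor$ and $\alpha=8\sigma\sqrt L$. Let $T_j=\widehat q_j$ when $|M_j|\le\alpha/2$, and $T_j=\operatorname{sign}(M_j)\overline W_j$ otherwise.
3. If $L<4096H$, take $T_j=1/4$.
4. Otherwise take $D=2\lfloor L/(2048H)\rfloor$, $\alpha=1/2$, and $T_j=\widehat q_j$.

The outputs are the clipped value $\widehat V$ of $\widehat B+\widehat F/2$ and the interval $I(\widehat V,10^{16}\rho)$.

**Reduction.** By (4), it suffices to bound the risk by $10^{16}\rho$. The loss is at most $1/4$, so we may assume $\rho<10^{-16}$. Part 3 of Lemma 1 then gives $t\rho\ge d/e$, so $n\ge10^{15}d$. Consequently $m\ge n/5\ge L\ge D$ and $\sigma^2\le80s$. By (6), $\operatorname{Var}\widehat B\le12/t\le17\rho$. It is therefore enough to prove
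$$
\mathbb E(\widehat F-F)^2\le10^{11}\rho.\tag{12}
$$

**Polynomial bounds.** The function $\chi_D(\cos\phi)$ is a partial Fourier sum of $|\cos\phi|$. The omitted coefficients have absolute sum $2/(\pi(D+1))$, so
$$
\big|q(x)-|x|\big|\le\alpha/D\qquad(|x|\le\alpha).\tag{13}
$$
By the recurrence $\mathcal T_{v+1}=2x\mathcal T_v-\mathcal T_{v-1}$, the coefficients of $\mathcal T_v$ have absolute sum at most $3^v$. Those of $\chi_D$ therefore have absolute sum at most $\frac2\pi(1+3^D)\le e^{2D}$.

Apply Lemma 3(i) to $x^k$, using $\binom kl/\binom ml\le(k/m)^l$. This gives $\mathbb E\,\mathcal U_k^2\le(\theta_j^2+k\sigma^2)^k$ on column $j$. With $\|\cdot\|$ the $L^2$ norm, the triangle inequality yields
$$
\|\widehat q_j\|\le\alpha e^{2D}\max\Big\{1,\frac{\theta_j^2+D\sigma^2}{\alpha^2}\Big\}^{D/2}.\tag{14}
$$

**The range $t<d^2L$.** Put $w=\log(e+sL)\ge1$. Then $\sqrt\rho=w/L<10^{-8}$ and $1\le H\le w+\log80\le6w$. So branch 4 applies, with
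$$
\frac L{2048H}\le D\le\frac L{1024H}.
$$
By (13), the absolute bias is at most $6144\sqrt\rho$. Since $1+4D\sigma^2\le e^H$, (14) gives $\operatorname{Var}T_j\le e^{5DH}\le e^{L/200}$. By Lemma 3(ii),
$$
\operatorname{Var}\widehat F\le2e^{L/200}/d\le L^{-2}\le\rho.
$$
This proves (12).

**The range $t\ge d^2L$.** Here $\sigma^2\le80L\rho$. In branch 1, convexity gives $\mathbb E(\widehat F-F)^2\le\sigma^2\le80\cdot4096\,\rho$.

In branch 2, $L\ge4096$ and $L/2048\le D\le L/1024$. Let $E_j=\{|M_j|\le\alpha/2\}$, which is independent of the evaluation block. Then
$$
T_j-|\theta_j|=(\widehat q_j-|\theta_j|)\mathbf 1_{E_j}+\operatorname{sign}(M_j)(\overline W_j-\theta_j)\mathbf 1_{E_j^c}-2|\theta_j|\mathbf 1_{E_j^c\cap\{M_j\theta_j<0\}}.\tag{15}
$$
The pilot mean averages $m$ independent variables in $[-b,b]$. So Theorem 2 of Hoeffding [1963] gives $\Pr\{\pm(M_j-\theta_j)\ge x\}\le e^{-x^2/(2\sigma^2)}$ for either sign and every $x\ge0$.

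The second term of (15) has mean zero and norm at most $\sigma$. The event in the third term requires a one-sided pilot deviation of at least $|\theta_j|+\alpha/2$. That term therefore has norm at most
$$
2|\theta_j|e^{-\theta_j^2/(4\sigma^2)}e^{-4L}\le2\sigma e^{-4L}\le\sigma/\sqrt L.
$$

For the first term, put $y=\max\{1,|\theta_j|/\alpha\}$. Since $D\sigma^2\le\alpha^2$, (14) gives
$$
\big\|\widehat q_j-|\theta_j|\big\|\le2\alpha e^{3D}y^D\le2\alpha e^{Ly^2/256}.
$$

- If $|\theta_j|\le\alpha$, the term has norm at most $2\alpha e^{L/256}$. By (13), its mean is at most $\alpha/D\le16384\,\sigma/\sqrt L$ in absolute value.
- If $|\theta_j|>\alpha$, then $\Pr(E_j)\le e^{-\theta_j^2/(8\sigma^2)}=e^{-8Ly^2}$. By independence, the term has norm at most $2\alpha e^{-3L}\le\sigma/\sqrt L$.

Thus $T_j$ has absolute bias at most $2\cdot10^4\sigma/\sqrt L$ and variance at most $9\alpha^2e^{L/128}$. Apply Lemma 3(ii) to the $2m$ rows of the two blocks together. Since $L\ge4096$,
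$$
\mathbb E(\widehat F-F)^2\le\frac{4\cdot10^8\sigma^2}L+\frac{18\alpha^2e^{L/128}}d\le\frac{5\cdot10^8\sigma^2}L\le4\cdot10^{10}\rho.
$$
This proves (12) and completes the proof of Theorem 1. ∎

## References

[S] Manuscript on finite-resource precision for first-best treatment welfare under local differential privacy. Theorem 1 ("Uniform private welfare frontiers") and Algorithm 1. The copy used here shows no title or authors.

A. Adibi and P. Krysta (2026). Optimal Rényi and logarithmic additive functional entropy estimation. arXiv:2610.28999.

T. T. Cai and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

C. L. Canonne, A. Jain, G. Kamath and J. Li (2022). The price of tolerance in distribution testing. *Conference on Learning Theory*. arXiv:2106.13414.

W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

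W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Y. Issartel (2026). Functional estimation under local differential privacy: general lower bounds and applications to entropy and power sums. arXiv:2611.25063.

P. Kairouz, S. Oh and P. Viswanath (2015). The composition theorem for differential privacy. *International Conference on Machine Learning*.

O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Y. Wu and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62, 3702–3720.

F. Zhou, P. Li and C.-H. Zhang (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.
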